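# Security without Oversampling: The Zeros That Retimed Samples Can Remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual rate control exposes stealthy actuator attacks by taking extra samples of the output. We ask what can be achieved by only moving the samples that are already taken. The plant is linear, the hold period $T$ is nonpathological, and each sensor follows its own periodic schedule. We determine exactly which finite nonzero zeros of a left invertible lifted system survive every retiming. These fixed zeros can come only from poles of the plant or from $s=0$. All the others are removed at once by moving a bounded number of samples in an arbitrarily long frame. In particular, retiming secures every stable square plant with invertible DC gain, and any plant that some schedule secures can be secured with exactly one scalar sample per actuator per hold period on average. We then identify what extra samples provide. For square plants with uniform relative degree and no imaginary zeros, the output excursion that an attack can hide at the minimal rate can be kept bounded as $T\to0$ if and only if the continuous plant is minimum phase. Any fixed surplus of samples removes this restriction.

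## I. Introduction

An attacker with access to the actuators can use an unstable zero to drive a plant far from its operating point while the measurements look normal [3]. Such zeros can be created by the sample and hold devices themselves [4]. Naghnaeian, Hirzallah and Voulgaris [1], [2] proposed reading every sensor $m$ times per hold period. They proved that, when $m$ exceeds the observability index and the sampled input matrix has full column rank, the only possible unstable zero of the lifted system is at $1$. Other remedies add sensors or alter the plant [3], or replace the zero order hold [5]. Zamani, Bottegal and Anderson [6] showed that a discrete system with two output rates has no finite nonzero zeros if its parameters are generic and its lifted description is strictly tall. In the other direction, Kim et al. [7] constructed stealthy attacks that exploit an excess of input values over samples.

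The multirate results of [1], [2], [6] all use more samples than input values. In this paper we ask whether that surplus is needed. We keep the plant, the hold and the average rate of every sensor, and change only the instants at which the sensors are read. The lifted system of a square plant then stays square, so tallness cannot be what eliminates its zeros.

Theorem 7 shows that retiming nevertheless removes every zero outside an explicit fixed set. It needs no genericity. For a left invertible system with $n$ states, $q$ actuators and $p$ sensors, it moves at most $(p+1)(n+q)$ samples per frame, however long the frame is. Theorem 15 concerns fast holds and square plants with uniform relative degree and no imaginary zeros. For these plants, the unstable zeros created by sampling can be removed with a security margin independent of $T$. Unstable zeros of the continuous plant can be removed at the minimal rate only with a margin that degrades as $T\to0$.

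Several ingredients are known. Recovering the state and input from a burst of samples in one hold period goes back to Hagiwara and Araki [8]. Recovering an input sequence from the states at its two ends underlies multirate feedforward [9]. Together these two ideas give the SISO case of Theorem 7. The work in the multivariable case is to pay for the bursts without changing the rate of any sensor, and this is where fixed zeros appear. Bayard [10] annihilates zeros with liftings that force some inputs to vanish, a constraint that an attacker need not respect. Our combinatorial tool is Rado's theorem [11], proved by the augmenting paths of matroid intersection [12]. Related tools appear in actuator scheduling [13].

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for its supremum over time. The set of sensors is $\Omega=\{1,\dots,p\}$. For $S\subseteq\Omega$ and $\rho\in\mathbb R^p$ we put $S^c=\Omega\setminus S$ and $\rho(S)=\sum_{i\in S}\rho_i$. Real spaces are complexified when needed. Zeros are expressed in the variable $z=1/\lambda$, where $\lambda$ is the transform variable of [1].

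## II. System Model

Let $P_c=[A,B,C,D]$ be a minimal continuous-time plant with $n$ states, $q$ inputs and $p$ outputs. Its input $u(k)$ is held on $[kT,(k+1)T)$ and is the sum of the control command and an attack $d_a(k)$. The sensors are not attacked. Put $N=n+q$ and

$$
F=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}C&D\end{bmatrix},\qquad \Phi=e^{FT},\qquad \mathcal U=\{0\}\times\mathbb R^q .
$$

With $\xi(k)=(x(kT),u(k))$, the plant is described by

$$
\xi(k+1)-\Phi\xi(k)\in\mathcal U,\qquad y(kT+\tau)=He^{F\tau}\xi(k),\quad 0\le\tau<T. \tag{1}
$$

A *trajectory* is a solution of (1) on $\mathbb Z$, and the differences in (1) are its *increments*. It starts *from rest* if it vanishes for all sufficiently negative $k$. The following holds throughout.

**Assumption 1.** No two distinct eigenvalues of $F$ differ by an integer multiple of $2\pi\mathrm i/T$.

Then $F$ is a polynomial in $\Phi$, so the two have the same invariant subspaces. As $(A,B)$ is controllable, (1) can be steered between any two states in $N$ steps.

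A *schedule* with *frame* $L$ is a finite list of pairs $(i,t)\in\Omega\times[0,LT)$, repetitions allowed, extended with period $LT$. Each pair gives the *reading* $y_i(t)$. If sensor $i$ occurs $L\rho_i$ times in the list, then $\rho_i$ is its *rate*. A *retiming* of a schedule is any schedule with the same rates. Single rate sampling has $\rho_i=1$, and the scheme of [1] has $\rho_i=m$.

A schedule is *secure* if every trajectory whose readings are bounded for $t\ge0$ is bounded for $k\ge0$. Under a stabilizing controller this means precisely that there is no stealthy actuator attack in the sense of [1]. Indeed, for a secure schedule, bounded readings and commands force $d_a$ to be bounded. Otherwise, controllability gives an unbounded trajectory from rest with bounded readings. Its input $u$ is unbounded, since the lifted plant is detectable. If $\tilde M^{-1}\tilde N$ is a left coprime factorization of that plant, then $\tilde Nu$ is bounded, so a small multiple of $u$ is a stealthy attack [1, Sec. III].

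For $z\in\mathbb C\setminus\{0\}$, a *$z$-trajectory* is one with $\xi(k+L)=z\xi(k)$ for all $k$. A trajectory is *silent* if all its readings vanish. We call $z$ a *zero* of the schedule if there is a nonzero silent $z$-trajectory. Equivalently, the system matrix

$$
\Pi(z)=\begin{bmatrix}zI-\tilde A&-\tilde B\\ \tilde C&\tilde D\end{bmatrix}
$$

of the plant lifted over one frame fails to have full column rank. The points $0$ and $\infty$ are never counted as zeros. Either every $z\ne0$ is a zero or there are finitely many, and in the latter case the schedule is *left invertible*. This property is unchanged when the frame is replaced by a multiple of it.

To relate zeros to security, we first note that a bounded trajectory can be modulated slowly at small cost.

**Lemma 2.** Let $\xi$ be a trajectory bounded on $\mathbb Z$, and let $\phi$ be a scalar sequence with $|\phi(k+1)-\phi(k)|\le\epsilon$. There is a trajectory $\xi_\phi$ with $|\xi_\phi(k)-\phi(k)\xi(k)|\le c\epsilon$, where $c$ is independent of $k$ and $\phi$. It starts from rest if $\phi(k)=0$ for all sufficiently negative $k$.

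*Proof.* By controllability there are uniformly bounded trajectories $\xi^j$ that equal $0$ for $k\le j$ and equal $\xi$ for $k\ge j+N$. The difference $\xi^j-\xi^{j+1}$ is supported in $j<k\le j+N$, and these differences sum to $\xi$. Take $\xi_\phi=\sum_j\phi(j)(\xi^j-\xi^{j+1})$. ∎

**Lemma 3.** A schedule is secure if and only if it has no zero with $|z|\ge1$.

*Proof.* A nonzero silent $z$-trajectory is unbounded if $|z|>1$. If $|z|=1$, Lemma 2 with $\phi(k)=k$ turns it into an unbounded trajectory with bounded readings. In either case the real or the imaginary part violates security.

Suppose there is no such zero. The Smith form gives a polynomial matrix $Y$ and a scalar polynomial $\chi$, with all roots in $|z|<1$, such that $Y\Pi=\chi I$. Let $\sigma$ be the forward shift, and let $w$ be the lifted state and input of a trajectory with bounded readings. Then $\Pi(\sigma)w$ is bounded in forward time. Hence so is $\chi(\sigma)w$, and therefore so is $w$. ∎

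**Remark 4.** In [1], simple zeros on the unit circle are treated as harmless. Lemma 3 shows that they do admit unbounded stealthy attacks. For example, $u(k)=k$ produces a bounded output from $s/(s+1)$. We therefore count these zeros as unstable.

## III. Fixed Zeros

We begin with the zeros that no retiming can remove. They come from motions that a group of sensors cannot see even in continuous time. For $S\subseteq\Omega$, with $H_i$ the $i$th row of $H$, let

$$
\mathcal N_S=\{\xi: H_ie^{Ft}\xi=0\text{ for all }t\text{ and all }i\in S\},\qquad \mathcal U_S=\mathcal U\cap\mathcal N_S,\qquad \delta(S)=\dim\mathcal U_S .
$$

Thus $\delta(S)$ counts the constant input directions annihilated by the rows $S$ of $P_c(s)$. Let $\mathcal R_S\subseteq\mathcal N_S$ be the smallest $F$-invariant subspace containing $\mathcal U_S$. Let $\Sigma_S$ be the spectrum of $F$ on $\mathcal N_S/\mathcal R_S$.

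Since $\mathcal N_S$ is invariant, a trajectory in $\mathcal N_S$ has its increments in $\mathcal U_S$. Its class modulo $\mathcal R_S$ therefore evolves under $\Phi$ alone.

At one extreme, $\mathcal R_\emptyset=\mathbb R^N$ and $\Sigma_\emptyset=\emptyset$. At the other, $\dot y=Ce^{At}(Ax+Bu)$ and observability give

$$
\mathcal N_\Omega=\ker\begin{bmatrix}A&B\\C&D\end{bmatrix}.
$$

We say that $P_c$ has *no zero at the origin* if $\mathcal N_\Omega=0$.

Given rates $\rho$, call $S$ *tight* if $\rho(S^c)=\delta(S)$. Let $\Sigma(\rho)$ be the union of the sets $\Sigma_S$ over all tight $S$. Each of its elements is $0$ or a pole of $P_c$.

**Proposition 5.** A left invertible schedule with rates $\rho$ and frame $L$ satisfies

$$
\rho(S^c)\ge\delta(S)\qquad\text{for all }S\subseteq\Omega, \tag{2}
$$

and it has the zero $e^{sLT}$ for every $s\in\Sigma(\rho)$.

*Proof.* The $z$-trajectories in $\mathcal N_S$ correspond to the kernel of the map

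$$
\mathcal N_S\times\mathcal U_S^L\to\mathcal N_S,\qquad (\xi_0,v_0,\dots,v_{L-1})\mapsto(zI-\Phi^L)\xi_0-\sum_{k=0}^{L-1}\Phi^{L-1-k}v_k .
$$

They form a space of dimension at least $L\delta(S)$, on which silence imposes only $L\rho(S^c)$ linear conditions. If (2) fails, every $z$ is therefore a zero.

If $z=e^{sLT}$ with $s\in\Sigma_S$, the map is not onto modulo $\mathcal R_S$. Its kernel then has dimension greater than $L\delta(S)$, so $z$ is a zero when $S$ is tight. ∎

We call the numbers $e^{sLT}$, $s\in\Sigma(\rho)$, the *fixed zeros*.

## IV. Retimed Sampling

We now remove all other zeros. The tool is a version of Rado's theorem that counts exchanges, and we include its proof for completeness.

Let $W_i$, $i\in J$, be finitely many nonempty sets of linear functionals on a finite dimensional space $\mathcal E$, and let $a_i\ge0$ be integers. A *selection* is a list containing, for each index $i$, exactly $a_i$ entries from $W_i$, with repetitions allowed. Its *defect* is the dimension of the common kernel of its entries. For $I\subseteq J$, let $\mathcal E_I$ be the common kernel of $\bigcup_{i\in I}W_i$.

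**Lemma 6.** Suppose that $\dim\mathcal E_I\le\sum_{i\in J\setminus I}a_i$ for every $I\subseteq J$. Then a selection of defect $h$ can be changed into one of defect $0$ by at most $h|J|$ replacements.

*Proof.* Let $X$ be a selection of positive defect. Write $X^I$ for $X$ with the entries of index in $I$ deleted, and define

$$
I_0=\emptyset,\qquad I_{t+1}=\{i:W_i\not\subseteq\operatorname{span}X^{I_t}\}.
$$

These sets increase and become stationary at $I_*=I_{|J|}$. Call an entry *redundant* if it lies in the span of the other entries.

The list $X^{I_*}$ has common kernel $\mathcal E_{J\setminus I_*}$. If no entry with index in $I_*$ were redundant, the defect of $X$ would be $\dim\mathcal E_{J\setminus I_*}-\sum_{i\in I_*}a_i\le0$. Hence there is a least $t=t(X)\in\{1,\dots,|J|\}$ for which some redundant entry $f$ has its index $i$ in $I_t$. Replace $f$ by some $g\in W_i\setminus\operatorname{span}X^{I_{t-1}}$, and call the result $X'$. If $g\notin\operatorname{span}X$, the defect drops.

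Otherwise $t\ge2$ and the defect is unchanged. A linear relation in $X$ involves only redundant entries, and these all belong to $X^{I_{t-1}}$. Deleting $f$ therefore preserves $\operatorname{span}X^{I_s}$ for $s\le t-1$. For $s\le t-2$ this span contains $g$, because $i\notin I_{s+1}$. It follows that $X'$ has the same sets $I_1,\dots,I_{t-1}$ as $X$.

Finally, $g$ is a combination of the entries of $X$ other than $f$. This combination must involve an entry with index in $I_{t-1}$, and that entry is redundant in $X'$. Thus $t(X')<t(X)$, so the defect drops after at most $|J|$ replacements. ∎

**Theorem 7.** Consider a schedule with frame $L_0$ whose rates $\rho$ satisfy (2). For every multiple $L$ of $L_0$ with $L\ge NL_0$, it has a retiming with frame $L$ whose zeros are exactly the fixed zeros. If the given schedule is left invertible, this retiming can be obtained by moving at most $(p+1)N$ readings in each frame of length $L$.

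In particular, a secure retiming exists if and only if $\Sigma(\rho)$ lies in the open left half plane.

*Proof.* By (2), $\delta(\Omega)=0$, so $\Omega$ is tight and $\mathcal R_\Omega=0$. Choose a chain

$$
\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_\ell=\Omega
$$

in which $S_j$ is a minimal tight set strictly containing $S_{j-1}$. Fix one link, and write $S=S_{j-1}$, $S'=S_j$ and $J=S'\setminus S$. We retime the sensors in $J$ so that

$$
\text{every trajectory in }\mathcal R_S\text{ whose }J\text{-readings vanish lies in }\mathcal N_{S'}. \tag{3}
$$

*Step 1: the reduced system.* Let $\mathcal X=\mathcal R_S/(\mathcal R_S\cap\mathcal N_{S'})$ and $d=\dim\mathcal X$. The image $\mathcal V$ of $\mathcal U_S$ in $\mathcal X$ has dimension $e=\delta(S)-\delta(S')$. Trajectories in $\mathcal R_S$ project to solutions of

$$
\zeta(k+1)-\Phi\zeta(k)\in\mathcal V. \tag{4}
$$

This system is controllable by the definition of $\mathcal R_S$. The functionals $H_ie^{F\tau}$, with $i\in J$ and $0\le\tau<T$, are well defined on $\mathcal X$, and their common kernel there is zero.

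For $I\subseteq J$, subtracting the equality for $S'$ from (2) for $S\cup I$ gives

$$
\rho(J\setminus I)\ge\delta(S\cup I)-\delta(S').
$$

In particular $\rho(J)\ge e$. For $\emptyset\ne I\ne J$ the inequality is strict, by the minimality of $S'$. Both sides are multiples of $1/L_0$, so

$$
L\rho(J\setminus I)\ge L\big(\delta(S\cup I)-\delta(S')\big)+N,\qquad \emptyset\ne I\subsetneq J. \tag{5}
$$

*Step 2: a burst.* Choose $d$ readings of the sensors in $J$, all in $[0,T)$, that determine $\zeta(0)$. Suppose $b_i$ of them use sensor $i$, and put $a_i=L\rho_i-b_i$.

These numbers are nonnegative. If $|J|\ge2$, this follows from (5) with $I=J\setminus\{i\}$. If $|J|=1$, then $L\rho_i\ge Le\ge d$, because $L\ge N\ge d$ and because $d=0$ when $e=0$.

*Step 3: the rest of the frame.* Let $\mathcal E$ be the space of solutions of (4) that vanish for $k\le0$ and for $k\ge L$. Controllability gives $\dim\mathcal E=Le-d$. Let $W_i$ consist of the readings of sensor $i$ at all instants of $[0,LT)$, viewed as functionals on $\mathcal E$.

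We check the hypothesis of Lemma 6. For $I=\emptyset$,

$$
\dim\mathcal E=Le-d\le L\rho(J)-d=\sum_{i\in J}a_i .
$$

In words, the burst removes as many degrees of freedom as it uses readings. For nonempty $I$, an element of $\mathcal E_I$ takes its values in the image of $\mathcal R_S\cap\mathcal N_{S\cup I}$. Its increments, which determine it, therefore lie in $\mathcal U_{S\cup I}/\mathcal U_{S'}$. Hence

$$
\dim\mathcal E_I\le L\big(\delta(S\cup I)-\delta(S')\big).
$$

The right side is zero for $I=J$. For the remaining $I$ it is at most $\sum_{i\in J\setminus I}a_i$, by (5) and $\sum_i b_i=d\le N$.

For each $i\in J$, move any $b_i$ of the given readings of sensor $i$ to the burst. The other readings form a selection, which Lemma 6 changes into one of defect $0$. Every sensor keeps its rate.

If the new readings all vanish, the bursts give $\zeta(k)=0$ whenever $L$ divides $k$. The part of $\zeta$ between two consecutive bursts is then a shift of an element of $\mathcal E$ annihilated by the selection. So $\zeta=0$, which proves (3).

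*Step 4: the zeros.* Carry out this construction for every link. Let $\xi$ be a silent $z$-trajectory, where $z$ is not a fixed zero. It lies in $\mathcal R_{S_0}$, which is the whole space.

If it lies in $\mathcal R_{S_{j-1}}$, then it lies in $\mathcal N_{S_j}$ by (3). Its class $\bar\xi$ modulo $\mathcal R_{S_j}$ satisfies $\Phi^L\bar\xi(k)=z\bar\xi(k)$, and so it vanishes. By induction $\xi$ lies in $\mathcal R_\Omega=0$. Together with Proposition 5, this identifies the zeros. The statement on security follows from Lemma 3 and Proposition 5.

*Step 5: the number of moves.* Suppose the given schedule is left invertible. We claim that no nonzero $\zeta\in\mathcal E$ is annihilated by all of its $J$-readings. Suppose one is, and take any $z\neq0$ outside the spectrum of $\Phi^L$.

For such $z$, a $z$-trajectory of (1), or of (4), is determined by its first $L$ increments, which are arbitrary. Consider the increments in $\mathcal U_S^L$ that project to a multiple of the increments of $\zeta$. They give a space of $z$-trajectories in $\mathcal R_S$ of dimension $L\delta(S')+1$. On $0\le k\le L$ each of these trajectories projects to a multiple of $\zeta$, so its $S'$-readings vanish. Only $L\rho(\Omega\setminus S')=L\delta(S')$ readings remain. Hence $z$ is a zero of the given schedule, contradicting left invertibility.

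The initial selection in Step 3 therefore has defect at most $d$, and the link requires at most $d+d|J|\le(p+1)d$ moves. Since $\mathcal R_{S'}\subseteq\mathcal R_S\cap\mathcal N_{S'}$, we have $d\le\dim\mathcal R_S-\dim\mathcal R_{S'}$. The numbers $d$ thus sum to at most $N$ along the chain. ∎

Consider now a square plant sampled at single rate. A set $S$ is tight when $\delta(S)=q-|S|$. For a proper nonempty $S$, this requires that a constant change of input coordinates and a reordering of the sensors make $P_c$ block triangular.

**Proposition 8.** Let $P_c$ be square and let $L\ge n+q$. In each of the following cases, single rate sampling can be made secure by moving at most $(q+1)(n+q)$ readings in every $L$ hold periods.

(a) Single rate sampling is left invertible, $P_c$ has no zero at the origin, and no proper nonempty set of sensors is tight. The retimed schedule then has no zeros.

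(b) $P_c$ is stable and $P_c(0)$ is invertible.

*Proof.* In case (a), $\Sigma(\rho)$ is empty and Theorem 7 applies.

In case (b), $z=1$ is not a zero of the single rate schedule, which is therefore left invertible. It remains to show that $0\notin\Sigma_S$ for tight $S$. The eigenvalue $0$ of $F$ is semisimple, with spectral projection $(x,u)\mapsto(-A^{-1}Bu,u)$. This projection preserves $\mathcal R_S$ and is injective on $\mathcal U_S$, so

$$
\dim(\mathcal R_S\cap\ker F)\ge\delta(S)=q-|S|.
$$

The space $\mathcal N_S\cap\ker F$ is isomorphic to the kernel of the rows $S$ of $P_c(0)$, which has dimension $q-|S|$. The two intersections coincide, and so $0\notin\Sigma_S$. ∎

If the samples may also be redistributed among the sensors, the only remaining obstruction is one that defeats every schedule.

**Proposition 9.** If $P_c$ has no zero at the origin, there is a schedule without zeros whose total rate $\rho(\Omega)$ is exactly $q$, and no secure schedule has a smaller total rate. If $P_c$ has a zero at the origin, no schedule is secure.

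*Proof.* A nonzero vector of $\mathcal N_\Omega$ is a constant silent trajectory, which proves the last statement. The lower bound is (2) for $S=\emptyset$.

Let $\mathcal N_\Omega=0$. The function $\mu(S)=q-\delta(S)$ is the dimension of the sum, over $i\in S$, of the annihilators of $\mathcal U_{\{i\}}$ in $\mathcal U^*$. It is therefore increasing and submodular. Given an ordering of the sensors, assign to each the increase in $\mu$ when it joins its predecessors, as in the greedy rule of [14]. These rates satisfy $\rho(\Omega)=q$ and $\rho(S)\le\mu(S)$, which gives (2). Now let $\rho$ be their average over all orderings.

A set $S$ that is tight for this average is tight for every ordering. An ordering that lists $S^c$ first gives $\delta(S)+\delta(S^c)=q$. As $\mathcal U_S\cap\mathcal U_{S^c}=0$, it follows that $\mathcal U_S+\mathcal U_{S^c}=\mathcal U$, and hence that $\mathcal R_S+\mathcal R_{S^c}=\mathbb R^N$. Also $\mathcal N_S\cap\mathcal R_{S^c}\subseteq\mathcal N_\Omega=0$, so $\mathcal N_S=\mathcal R_S$. Thus $\Sigma(\rho)=\emptyset$. Apply Theorem 7 to any schedule with these rational rates. ∎

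**Remark 10.** Fixed zeros at unstable poles do occur. For

$$
P_c(s)=\begin{bmatrix}1&0\\ \frac1{s-1}&1\end{bmatrix},
$$

the set $\{1\}$ is tight at the rates $(1,1)$, and $\Sigma_{\{1\}}=\{1\}$. No retiming of single rate sampling is secure. At the rates $(\frac12,\frac32)$ only $\emptyset$ and $\Omega$ are tight, and all zeros can be removed.

**Remark 11.** It is essential that the sensors can be timed separately. Take $P_c=\operatorname{diag}(1,\,1-1/s)$ and $T\le1$. There are no fixed zeros at the rates $(1,1)$. Suppose, however, that both sensors are read simultaneously at these rates. Security of the first channel then requires exactly one sampling instant $kT+\tau_k$ in every hold period. The second channel, $\dot x=u_2$, $y_2=u_2-x$, has the silent and unbounded solution

$$
x((k+1)T)=\Big(1+\frac{T}{1-\tau_k}\Big)x(kT).
$$

## V. Fast Hold Rates

Security says that hidden attacks are bounded, and we now examine the size of the bound. For a secure schedule, let $\gamma$ be the supremum of $\|y\|$ over the trajectories from rest whose readings all have modulus at most $1$. An attack that keeps the readings below a threshold $\theta$ can thus produce continuous outputs of size up to $\gamma\theta$. For finite $\gamma$, the inequality

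$$
\|y\|\le\gamma\,\sup|\text{readings}| \tag{6}
$$

extends to all trajectories bounded on $\mathbb Z$. To see this, apply Lemma 2 with $\phi$ rising linearly from $0$ at $-2k_0$ to $1$ at $-k_0$ and constant elsewhere, and let $k_0\to\infty$. Complex trajectories are covered by multiplying by a phase and taking real parts.

Any surplus of samples gives a bound independent of $T$, by the classical maximal determinant argument of Auerbach and Fekete.

**Proposition 12.** If $P_c$ has no zero at the origin, then for every $L\ge1$ there is a secure schedule with total rate $q+n/L$ and $\gamma\le2(qL+n)$.

*Proof.* Since $\mathcal N_\Omega=0$, the output on $[0,LT)$ determines the $qL+n$ numbers in $x(0),u(0),\dots,u(L-1)$. Choose $qL+n$ readings whose determinant, as functionals of these numbers, has modulus at least half the supremum over all choices. They determine the trajectory on each frame, so the schedule is secure. By Cramer's rule, every value $y_i(t)$ in the frame is a combination of them with coefficients of modulus at most $2$. ∎

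To study the total rate $q$ itself, we restrict the plant.

**Assumption 13.** $P_c$ is square and has no zero on the imaginary axis. For some integer $r\ge0$, the limit of $s^rP_c(s)$ as $s\to\infty$ exists and is invertible.

The system $\dot\xi=F\xi+(0,v)$, $y=H\xi$ then has uniform relative degree $r+1$ and the same zeros as $P_c$. Its Byrnes–Isidori form [15] has coordinates $(y,\dot y,\dots,y^{(r)},\eta)$ in which $\mathcal U$ is the $y^{(r)}$ coordinate space. Between hold instants it reads

$$
y^{(r+1)}=\sum_{j=0}^rR_jy^{(j)}+Q\eta,\qquad \dot\eta=Z\eta+Gy, \tag{7}
$$

where the eigenvalues of $Z$ are the zeros of $P_c$. Trajectories are exactly the solutions of (7) in which $y^{(r)}$ may jump at the hold instants while the other coordinates stay continuous.

For small $T$ such outputs are close to polynomial splines. Let $\mathcal Y$ consist of the right continuous functions $w:\mathbb R\to\mathbb C^q$ that are $C^{r+1}$ on each hold period, up to its endpoints, and whose derivatives of order less than $r$ are continuous. With derivatives taken piecewise, put

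$$
\|w\|_*=\max_{0\le j\le r}T^j\|w^{(j)}\|,\qquad \mathcal Dw=T^{r+1}w^{(r+1)} .
$$

Let $\mathcal B$ be the Banach space of bounded, right continuous functions that are continuous on each hold period, up to its endpoints. The *short burst* of period $k$ consists of the instants $kT+jT/(r+1)$, $j=0,\dots,r$.

**Lemma 14.** The following hold for $w\in\mathcal Y$, with $c$ depending only on $r$.

(i) $\|w\|_*\le c(\|w\|+\|\mathcal Dw\|)$.

(ii) With norms taken over $r+2$ consecutive hold periods, $\|w\|_*\le c(\theta+\|\mathcal Dw\|)$ whenever $|w|\le\theta$ on the short bursts of the first and last of them.

(iii) There is a linear map $\mathcal J:\mathcal B\to\mathcal Y$ with $\mathcal D\mathcal Jf=f$ and $\|\mathcal Jf\|_*\le c\|f\|$.

*Proof.* By scaling we may take $T=1$. Part (i) follows from Taylor's formula on each period and the equivalence of norms on polynomials of degree at most $r$.

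For the other parts, recall that the polynomials $(t-k)^r$, $k=1,\dots,r+1$, form a basis of that space. On $[0,r+2)$ write

$$
w=w_0+\pi+\sum_{k=1}^{r+1}v_k(t-k)_+^r,
$$

where $w_0$ is the $(r+1)$-fold integral of $\mathcal Dw$ from $0$ and $\deg\pi\le r$. The first burst bounds $\pi$. The last bounds $\pi+\sum_k v_k(t-k)^r$, and hence the $v_k$. This proves (ii).

If $f$ is supported in $[0,1)$, its $(r+1)$-fold integral is a polynomial of degree at most $r$ for $t\ge1$. Subtracting a suitable combination of the functions $(t-k)_+^r$ leaves a function supported in $[0,r+1]$. Doing this for each hold period and summing proves (iii). ∎

**Theorem 15.** Under Assumption 13 there are $c,T_0>0$, depending only on $P_c$, such that the following hold for $0<T<T_0$.

(a) Suppose all zeros of $P_c$ lie in the open left half plane. Then reading all sensors on the short burst of one hold period in every $r+1$ is a secure retiming of single rate sampling, and $\gamma\le c$.

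(b) Suppose $P_c$ has a zero in the open right half plane. Then every secure schedule of total rate $q$ has $\gamma\ge1/(cT)$, whatever its frame and its sampling instants.

*Proof.* Take $T\le1$ small enough for Assumption 1. The letter $c$ denotes varying constants that depend only on $P_c$.

(a) Suppose the readings are bounded by $\theta$ for $t\ge0$. Take norms over $[0,t_1)$, where $t_1>T$ is the end of a period containing a burst. As $Z$ is Hurwitz, $\|\eta\|\le c(|\eta(0)|+\|y\|)$. Hence (7) gives $\|\mathcal Dy\|\le cT(\|y\|_*+|\eta(0)|)$. By Lemma 14(ii),

$$
\|y\|_*\le c\theta+cT\big(\|y\|_*+|\eta(0)|\big).
$$

For small $T$ we obtain $\|y\|_*\le c(\theta+|\eta(0)|)$, independently of $t_1$. This proves security. Applied to trajectories from rest, shifted by whole frames, it gives $\gamma\le c$.

(b) Consider a secure schedule with total rate $q$ and frame $L$. We may assume $\gamma<\infty$.

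*Step 1: a sampling inequality.* We claim that if $w\in\mathcal Y$ has vanishing readings and $\|w\|_*+\|\mathcal Dw\|<\infty$, then

$$
\|w\|_*\le c(1+\gamma)\big(\|\mathcal Dw\|+T\|w\|_*\big). \tag{8}
$$

Since $Z$ has no imaginary eigenvalue, for each bounded $y$ the second equation of (7) has a unique solution $\eta=\mathcal Gy$ bounded on $\mathbb R$, and $\|\mathcal Gy\|\le c\|y\|$. Put

$$
\mathcal Ky=T^{r+1}\Big(\sum_{j=0}^rR_jy^{(j)}+Q\,\mathcal Gy\Big),\qquad\text{so that}\quad\|\mathcal Ky\|\le cT\|y\|_* .
$$

For small $T$ the operator $\mathcal K\mathcal J$ on $\mathcal B$ has norm at most $1/2$. The equation $f-\mathcal K\mathcal Jf=\mathcal Kw-\mathcal Dw$ then has a solution with $\|f\|\le c(\|\mathcal Dw\|+T\|w\|_*)$.

The function $y=w+\mathcal Jf$ satisfies $\mathcal Dy=\mathcal Ky$, so it is the output of a bounded trajectory. Its readings are those of $\mathcal Jf$. By (6), $\|w\|\le(1+\gamma)\|\mathcal Jf\|$, and Lemma 14(i) gives (8).

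*Step 2: following a zero.* Replace $Q$ by $\kappa Q$ in (7), where $0\le\kappa\le1$, and keep the schedule. The silent $z$-trajectories of this system solve a square linear system. The unknowns are the $N$ components of $\xi(0)$ and the $Lq$ components of the increments. The equations are $\xi(L)=z\xi(0)$ and the vanishing of the $Lq$ readings. The determinant $\Delta_\kappa(z)$ is a polynomial in $z$ whose coefficients are continuous in $\kappa$.

Fix $\alpha$ larger than the real part of every zero of $P_c$, and consider the annulus $1<|z|<e^{\alpha LT}$. Let $Z\eta_0=s_0\eta_0$, with $\eta_0\neq0$ and $\operatorname{Re}s_0>0$. For $\kappa=0$, the solution $y=0$, $\eta=e^{s_0t}\eta_0$ is silent, so $\Delta_0$ has a root in the annulus. By Lemma 3, $\Delta_1$ has none. The argument principle therefore gives a $\kappa$ for which $\Delta_\kappa$ has a root on the boundary, that is, with $|z|=e^{\beta LT}$ and $\beta\in\{0,\alpha\}$.

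Let $(y,\eta)\ne0$ be a corresponding silent solution, and put $w=e^{-\beta t}y$. The function $w$, its piecewise derivatives and $e^{-\beta t}\eta$ are bounded on $\mathbb R$. Since $Z-\beta I$ has no imaginary eigenvalue, $\|e^{-\beta t}\eta\|\le c\|w\|$. In particular $w\ne0$.

Substituting $y=e^{\beta t}w$ in the first equation of (7), with $\kappa Q$ in place of $Q$, gives $\|\mathcal Dw\|\le cT\|w\|_*$. The readings of $w$ vanish, so (8) yields $1\le c(1+\gamma)T$. For small $T$ this is the assertion. ∎

## VI. Conclusion

A surplus of samples is not needed to exclude unbounded stealthy actuator attacks. For a nonpathological hold period and separately timed sensors, moving a bounded number of samples per frame leaves a left invertible system with only its fixed zeros. Whenever any schedule is secure, so is one with exactly as many samples as input values.

The surplus does affect how much an attack can hide. For square plants with uniform relative degree and no imaginary zeros, a bound on the hidden output that is uniform for fast holds is available at the minimal rate exactly when the continuous plant is minimum phase. We have not determined whether the order $1/T$ in Theorem 15(b) is sharp. Retiming can also leave some hold periods without a reading, and the least detection delay at the minimal rate remains to be found.
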